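# Estimating the tail index of a random field from the location, height and curvature of its peaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storm data are often reduced to the maximal intensity of each event and the location of that maximum, the latter being treated as a covariate. We ask whether such records determine the tail index of the underlying field at a fixed site. For Pareto processes on a torus of dimension $d\ge2$, they do not. They do once the curvature of the peak is also recorded, provided peaks occur throughout the domain and are unique and nondegenerate over a range of intensities. The site index then minimizes a quadratic criterion in which storm size acts as a roughness penalty. If the index has $\beta\ge d+1$ bounded derivatives, and under boundedness and nondegeneracy conditions on the distribution of the peaks, the pointwise minimax rate from $n$ storms is $n^{-1/2}$ for $d=1$, $(\log n/n)^{1/2}$ for $d=2$ and $n^{-\beta/(2\beta+d-2)}$ for $d\ge3$. Asymptotic normality is established for $d\le2$ and $\beta\ge d+2$.

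**AMS Subject Classifications:** 62G32, 62G05, 62G20, 60G70.

**Keywords:** Tail index, random covariate, Pareto process, storm peak, minimax rate, asymptotic normality.

## 1 Introduction

The design of a coastal structure depends on the extreme winds or waves to be expected at its site. When these are heavy-tailed, their extremes are governed by the tail index, whose estimation goes back to Hill [11]. A storm is a random field $W$, and the tail index $\xi(x)$ of $W(x)$ may vary with the site $x$. We call $\xi$ the *site index*.

A large literature deals with the conditional tail index $\gamma(x)$ of a response $Y$ given a random covariate $X=x$; see Wang and Tsai [20], Daouia et al. [2], Goegebeur et al. [9] and Gardes and Stupfler [7]. Gardes and Stupfler [8] estimate $\gamma$ by an integrated conditional log-quantile and draw a map of it for Atlantic hurricanes. In their application $Y$ is the maximal wind speed of a hurricane and $X$ is the place where this maximum is reached. The covariate is thus itself the outcome of a maximization. This raises the question of what such peak records say about the site index.

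The methods known to us for site-wise inference use values of the field away from its peak. The estimators of de Haan and Lin [10] and Einmahl and Lin [4] use whole sample paths, and those of Drees et al. [3] use a grid which becomes dense. Wada et al. [19] combine the maximum of each cyclone with its relative intensity at every site. Jonathan et al. [13] fit penalized splines to storm peaks observed at many locations, choosing the penalty by cross-validation. The spatial extent of extreme events is used by Cotsakis et al. [1] to describe extremal dependence.

The aim of this paper is to show that, in a Pareto process model with regular peaks, one further measurement at the peak is enough. The reason is that when a storm is made more intense, its peak moves towards larger values of $\xi$, at a speed determined by its curvature. Peak records therefore carry information on the gradient of $\xi$. We turn this into an estimator and prove that it is minimax rate-optimal when $\xi$ has $\beta\ge d+1$ derivatives. Compared with the usual nonparametric rate $n^{-\beta/(2\beta+d)}$ (Stone [15]), two dimensions are gained. On a two-dimensional map, six numbers per storm give, up to a factor $\sqrt{\log n}$, the rate available from complete fields. We also show that for $d\ge2$ the site index is not identifiable without the curvature, in the spirit of the result of Tsiatis [17] for competing risks.

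Our criterion comes from an integration by parts, as does score matching (Hyvärinen [12]), which de Fondeville and Davison [6] applied to parametric Pareto processes. Here the integration is along the path followed by the peak, and the dependence structure is not parametrized.

The model and the estimator are defined in Section 2. The asymptotic results are stated in Section 3, and an explicit example is given in Section 4. Section 5 concludes. Proofs are deferred to the Appendix.

## 2 Framework

To avoid boundary effects we work on the torus $\mathcal E=\mathbb R^d/\mathbb Z^d$. We write $|\cdot|$ for the Euclidean and operator norms, and $\preceq$ for the usual order on symmetric matrices. Let $W$ be a continuous nonnegative random field on $\mathcal E$. Let $Y=\max W$, $Z=\log Y$, and let $X$ be a maximizer of $W$, chosen by a fixed measurable rule. We set
$$\Sigma=\{-\nabla^2\log W(X)\}^{-1}$$
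when this matrix exists, and $\Sigma=0$ otherwise. For a storm with a Gaussian profile, $\Sigma$ is the covariance matrix of the profile.

Only storms whose maximum exceeds a fixed threshold are retained, and this threshold is taken as the unit. Our model is a generalized Pareto process in the sense of Ferreira and de Haan [5].

**(P1)** $W(s)=R^{\xi(s)}V(s)$, where $\xi$ is a positive $C^2$ function, $\mathbb P(R>r)=1/r$ for $r\ge1$, and $V$ is a continuous nonnegative field, independent of $R$, with $\max V=1$.

For $y\ge1$ we then have $\mathbb P(W(s)>y)=\mathbb E[V(s)^{1/\xi(s)}]\,y^{-1/\xi(s)}$. Hence $\xi(s)$ is the tail index at every site which is hit with positive probability. The distribution of $V$ is unknown.

Fix $b\in(0,\infty]$. We ask that the peak be regular as long as its logarithmic height is below $b$.

**(P2)** Almost surely, for every $t\ge0$ such that $M(t):=\max(t\xi+\log V)<b$, the function $t\xi+\log V$ has a unique maximizer $X_t$, is $C^2$ near $X_t$, and has a negative definite Hessian at $X_t$.

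Let $w(z)=z(1-z/b)_+$, so that $w(z)=z$ if $b=\infty$. For $\varphi\in C^1(\mathcal E)$, define
$$\mathcal R(\varphi)=\mathbb E\big[w'(Z)\varphi(X)^2-2w(Z)\varphi(X)+w(Z)\nabla\varphi(X)^{\top}\Sigma\,\nabla\varphi(X)\big].$$

**Theorem 1.** *Assume (P1), (P2) and $\mathbb E[w(Z)|\Sigma|]<\infty$. Then, for every $\varphi\in C^1(\mathcal E)$,*
$$\mathcal R(\varphi)-\mathcal R(\xi)=\mathbb E\left[w(Z)\left\{\frac{(\varphi-\xi)^2}{\xi}+\xi^2\,\nabla(\varphi/\xi)^{\top}\Sigma\,\nabla(\varphi/\xi)\right\}\right],$$
*all functions being evaluated at $X$. Thus $\xi$ minimizes $\mathcal R$, and any minimizer equals $\xi$ on the support of the distribution of $X$ given $Z<b$.*

When $b=\infty$, the theorem says that $\xi$ minimizes
$$\mathbb E\big[(Z-\varphi(X))^2+Z\,\nabla\varphi(X)^{\top}\Sigma\,\nabla\varphi(X)\big].$$
Without the second term, the minimizer would be the mean log-excess $\mathbb E(Z\mid X=x)$, which is the population version of a local Hill estimator. The site index is therefore exactly a smoothed version of the local Hill map, and the amount of smoothing is dictated by the size of the storms.

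Let now $(X_i,Z_i,\Sigma_i)$, $1\le i\le n$, be independent and identically distributed records, and set
$$a_i(\varphi,\psi)=w'(Z_i)\varphi(X_i)\psi(X_i)+w(Z_i)\nabla\varphi(X_i)^{\top}\Sigma_i\nabla\psi(X_i).$$
Let $\mathcal T_N$ be the space of real trigonometric polynomials with frequencies in $\{-N,\dots,N\}^d$. Its dimension is $K=(2N+1)^d$. We define $\widetilde\xi\in\mathcal T_N$ by the linear system
$$\sum_{i=1}^n a_i(\widetilde\xi,\psi)=\sum_{i=1}^n w(Z_i)\psi(X_i)\quad\text{for all }\psi\in\mathcal T_N,\tag{1}$$
with $\widetilde\xi=0$ if the system is singular. For $N=0$ and $b=\infty$ this is the Hill estimator with a fixed threshold.

Finally, fix a smooth even function $\lambda:\mathbb R^d\to[0,1]$, equal to 1 near the origin and supported in the unit ball. Let $S_h$ be the operator which multiplies the $k$th Fourier coefficient by $\lambda(hk)$. Our estimator is
$$\widehat\xi(x)=S_h\widetilde\xi(x).$$

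## 3 Asymptotic properties

### 3.1 Main results

From now on $b$ is finite and $\beta\ge d+1$ is an integer. Let $\mathcal P(\beta,L)$ be the class of models which satisfy (P1), (P2) and the following conditions.

**(C1)** $\xi\ge1/L$, and $\xi$ and its partial derivatives up to order $\beta$ are continuous and bounded by $L$.

**(C2)** On $\mathcal E\times(0,b)$, the pair $(X,Z)$ has a density with values in $[1/L,L]$.

**(C3)** On the event $\{Z<b\}$, one has $\Sigma\preceq LI$ and $\mathbb E(\Sigma\mid X,Z)\succeq I/L$.

No smoothness is required of the density in (C2) or of the conditional distribution of $\Sigma$. Put
$$r_n=\begin{cases}n^{-1/2}&\text{if }d=1,\\ (\log n/n)^{1/2}&\text{if }d=2,\\ n^{-\beta/(2\beta+d-2)}&\text{if }d\ge3.\end{cases}$$
Our upper bound allows for a departure from the Pareto model. The exact model is the case $\delta_n=0$.

**Theorem 2.** *Let $N=\lceil n^{1/(2d)}\rceil$, $h=n^{-1/(2\beta+d-2)}$ and $\delta_n\to0$. Assume that the distribution of the records has a density with values in $[1-\delta_n,1+\delta_n]$ with respect to the distribution of $(X,Z,\Sigma)$ under a model in $\mathcal P(\beta,L)$ with index $\xi$. Then*
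$$\widehat\xi(x)-\xi(x)=O_{\mathbb P}\big(r_n(1+\sqrt n\,\delta_n)\big),$$
*and this bound in probability is uniform over $x\in\mathcal E$ and over all such distributions.*

We next give confidence intervals for $d\le2$. Let $\widehat g\in\mathcal T_N$ solve $n^{-1}\sum_i a_i(\widehat g,\psi)=S_h\psi(x)$ for all $\psi\in\mathcal T_N$, and let
$$\widehat\sigma_n^2=\frac1n\sum_{i=1}^n\big\{w(Z_i)\widehat g(X_i)-a_i(\widetilde\xi,\widehat g)\big\}^2 .$$

**Theorem 3.** *Let $d\le2$ and $\beta\ge d+2$, and let the records come from a model in $\mathcal P(\beta,L)$. Take $N=\lceil n^{a}\rceil$ with $1/(2\beta-2)<a<1/(2d)$, and $h=1/N$. Then, for every $x\in\mathcal E$,*
$$\sqrt n\,\big(\widehat\xi(x)-\xi(x)\big)/\widehat\sigma_n\xrightarrow{d}\mathcal N(0,1).$$

The last theorem shows that the rate $r_n$ is optimal, including its logarithmic factor, and that the curvature cannot be dispensed with.

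**Theorem 4.** *There are constants $L_0,c>0$, depending only on $(d,\beta,b)$, such that the following hold for all $L\ge L_0$ and $x\in\mathcal E$.*

*i) For $n$ large enough, every estimator $T_n$ based on $(X_i,Z_i,\Sigma_i)_{i\le n}$ satisfies*
$$\sup_{\mathcal P(\beta,L)}\mathbb P\big(|T_n-\xi(x)|\ge c\,r_n\big)\ge1/4 .$$

*ii) If $d\ge2$, there are two models in $\mathcal P(\beta,L)$ with the same distribution of $(X,Y)$ and different values of $\xi(x)$.*

### 3.2 Discussion of the hypotheses

We first explain why estimators of the conditional tail index do not solve our problem. The second-order condition (M2) of [8] implies that
$$y^{1/\gamma(x)}\,\mathbb P(Y>y\mid X=x)\ \text{has a positive finite limit as }y\to\infty.\tag{2}$$
The following result holds under (P1), and more generally under a domain of attraction condition.

**Proposition 1.** *Let $\xi$ be continuous and positive, and put $\zeta=W^{1/\xi}$. Assume that, as $t\to\infty$, $t\,\mathbb P(\max\zeta>t)$ is bounded and the distribution of $\zeta/t$ given $\max\zeta>t$ converges weakly in $C(\mathcal E)$. Then $\gamma(x)<\xi(x)$ for $\mathbb P_X$-almost every $x$ which satisfies (2) and is not a local maximizer of $\xi$.*

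Condition (P2) prevents the peak from jumping between two cells of a storm, and it is needed only below the level $b$. It holds for sufficiently narrow log-concave storms, such as those of Section 4.

The matrices $\Sigma_i$ need not be measured exactly. The proofs of Theorems 2 and 3 use them only through their boundedness and through expectations which are linear in $\Sigma_i$. Both theorems therefore remain true if each record contains, in place of $\Sigma_i$, a bounded symmetric matrix with the same conditional mean given $(X_i,Z_i)$.

## 4 An explicit example

The following model is the basis of the proof of Theorem 4. Let $B_r$ be the open ball with center 0 and radius $r$, and let $O=B_{0.1}$. Choose a smooth positive function $\tau$ on $\mathcal E$ with $\tau(s)=1-s_1$ on $B_{0.4}$, and set $\xi=1/\tau$. We define a measure $m$ on storm profiles $v$ as the sum of two parts.

*Small storms.* These are $v(s)=(1-|s-s_0|^2/\varrho^2)_+$, where $s_0$ follows Lebesgue measure on $\mathcal E\setminus B_{0.15}$. The radius $\varrho<0.05$ is chosen so that $b\sup|\nabla^2\tau|\le\varrho^{-2}$. These storms vanish on $O$.

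*Large storms.* These are
$$v(s)=\chi(s)\exp(\mu^{\top}s-s^{\top}Hs/2),\qquad \chi(s)=\big\{1-(5|s|-1)_+^3\big\}_+^{2d},$$
where $(\mu,H)$ follows the measure $e^{\mu_1}\mathbb I\{\mu\in D\}\,d\mu\;p(H)^2\,dH$. Here $D=(-\infty,1]\times[-1,1]^{d-1}$, and $p\ge0$ is a nonzero smooth function on symmetric matrices, with compact support in $\{I\prec H\prec2I\}$. Note that $\chi=1$ on $B_{0.2}$ and $\chi=0$ outside $B_{0.4}$.

Large storms satisfy $\max v\le e^{0.4|\mu|}$, so $\int\max v\,dm<\infty$. Draw $v$ from the distribution proportional to $(\max v)\,m(dv)$, and set $V=(v/\max v)^{\xi}$ and $W=R^\xi V$.

**Proposition 2.** *This model belongs to $\mathcal P(\beta,L)$ for some $L$. On $\{X\in O\}$, the record $(X,Z,\Sigma)$ has a density of the form $e^{-2z}F(x,\Sigma)^2$, $z>0$. The function $F\ge0$ is smooth, bounded and Lipschitz, and it vanishes when $\Sigma$ is outside a fixed compact set. The density of $X$ is smooth and positive on $O$.*

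In particular, $\mathbb P(Y>y\mid X=x)=y^{-2}$ for $x\in O$ and $y\ge1$. On $O$ the peak heights are exactly Pareto with the constant index $\gamma=1/2$, while the site index is $\xi(x)=1/(1-x_1)$. At the origin, the conditional tail index is half the site index.

## 5 Concluding remarks

When the covariate is the location of the maximum, the conditional tail index and the site index are different quantities. For Pareto processes with regular peaks, the curvature at the peak links the peak data to the site index through a linear equation. Solving this equation gives an estimator with an optimal rate, which is nearly parametric on a two-dimensional map.

Several cases are not covered: domains with a boundary, peaks which jump below the level $b$, smoothness $\beta<d+1$, and thresholds so high that the lower bound in (C2) degenerates. We have not studied finite-sample performance.

## Appendix

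Throughout, $c$ and $C$ are positive constants which may change from line to line. They depend only on $d,\beta,b,L$ and on the functions fixed in Sections 2 and 4. For a $C^1$ function $\varphi$, write
$$[\varphi]=(\varphi^2+|\nabla\varphi|^2)^{1/2},\qquad \|\varphi\|^2=\int_{\mathcal E}[\varphi]^2,\qquad \varepsilon_i(\varphi)=w(Z_i)\varphi(X_i)-a_i(\xi,\varphi).$$

### A.1 Auxiliary results and their proofs

The first lemma contains the estimating equation. It also shows that the form $\mathbb E a_1$ is nonnegative, although $w'$ changes sign when $b<\infty$.

**Lemma 1.** *Under the assumptions of Theorem 1, for all $\varphi,u\in C^1(\mathcal E)$,*
$$\mathbb E\,\varepsilon_1(\varphi)=0,\tag{3}$$
$$\mathbb E\,a_1(\xi u,\xi u)=\mathbb E\big[w(Z)\{\xi u^2+\xi^2\nabla u^{\top}\Sigma\nabla u\}\big],\tag{4}$$
*the functions being evaluated at $X$. For a model in $\mathcal P(\beta,L)$, one has $\mathbb E\,a_1(\varphi,\varphi)\ge c\|\varphi\|^2$.*

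**Proof of Lemma 1.** Fix a realization of $V$ satisfying (P2). The function $M$ is continuous, $M(0)=0$, and its difference quotients lie between $\min\xi$ and $\max\xi$. Let $t_b=M^{-1}(b)\in(0,\infty]$.

On $[0,t_b)$, uniqueness of the maximizer and compactness of $\mathcal E$ make $t\mapsto X_t$ continuous. Moreover $t\nabla\xi(X_t)+\nabla\log V(X_t)=0$. Let $\Sigma_t$ be minus the inverse Hessian of $t\xi+\log V$ at $X_t$. By the implicit function theorem, $X_t$ is continuously differentiable and
$$\frac{dX_t}{dt}=\Sigma_t\nabla\xi(X_t),\qquad M'(t)=\xi(X_t).$$
The function $t\mapsto e^{-t}w(M(t))\varphi(X_t)$ tends to 0 at both ends of $(0,t_b)$. Its derivative is
$$e^{-t}\big\{w'(M(t))\,\xi\varphi+w(M(t))\nabla\varphi^{\top}\Sigma_t\nabla\xi-w(M(t))\,\varphi\big\},$$
with the functions evaluated at $X_t$. Now $T=\log R$ is standard exponential and independent of $V$, and $(X,Z,\Sigma)=(X_T,M(T),\Sigma_T)$ on $\{T<t_b\}$. The variable $\varepsilon_1(\varphi)$ is integrable and vanishes on $\{T>t_b\}$. Integrating the derivative over $(0,t_b)$, and then over $V$, gives (3).

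For (4) we use the classical ground state substitution. Expanding the gradients gives
$$a_1(\xi u,\xi u)=a_1(\xi,\xi u^2)+w(Z_1)\,\xi^2\,\nabla u^{\top}\Sigma_1\nabla u .$$
Take expectations and apply (3) with $\varphi=\xi u^2$. Finally, under (C1)–(C3), the right-hand side of (4) is at least $c\|u\|^2$, and $\|\xi u\|\le C\|u\|$. ∎

We next collect some facts on Fourier series. Let $(e_j)_{j\le K}$ be the sine and cosine basis of $\mathcal T_N$, normalized to be orthonormal for $\|\cdot\|$. Then
$$\sum_j[e_j]^2\equiv K,\qquad\text{and hence}\qquad \sup[\varphi]\le\sqrt K\,\|\varphi\|\ \text{ for }\varphi\in\mathcal T_N.\tag{5}$$
Let $\xi_N\in\mathcal T_N$ be the truncated Fourier series of $\xi$. By (C1), Parseval's identity and the Cauchy–Schwarz inequality,
$$\|\xi-\xi_N\|\le CN^{1-\beta},\qquad \sup[\xi-\xi_N]\le CN^{1+d/2-\beta}\le C.\tag{6}$$
The operator $S_h$ is the convolution with a rescaled Schwartz kernel which has integral 1 and whose other moments vanish. Taylor's formula and the Cauchy–Schwarz inequality thus give
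$$|S_h\xi(x)-\xi(x)|\le Ch^\beta,\qquad |S_h\varphi(x)|\le\kappa_h\|\varphi\|,\qquad \kappa_h^2:=\sum_{|k|\le1/h}\frac1{1+4\pi^2|k|^2}.\tag{7}$$
Here $\kappa_h\ge1$. As $h\to0$, $\kappa_h^2$ is of order $1$, $\log(1/h)$ or $h^{2-d}$ according as $d=1$, $d=2$ or $d\ge3$.

Using the basis $(e_j)$, we identify elements of $\mathcal T_N$ and linear forms on $\mathcal T_N$ with vectors of $\mathbb R^K$. Let $A_i$ be the symmetric matrix of $a_i$, and put $\widehat A=n^{-1}\sum_iA_i$ and $A=\mathbb EA_1$. Let $\Lambda$ be the form $\psi\mapsto S_h\psi(x)$, so that $\widehat g=\widehat A^{-1}\Lambda$.

**Lemma 2.** *Let the records be distributed as in Theorem 2, and let $N\ge1$ satisfy $K=O(\sqrt n)$. For large $n$, the function $g=A^{-1}\Lambda$ is well defined and $\|g\|\le C\kappa_h$. Moreover, uniformly in the sense of Theorem 2,*
$$\|\widehat g-g\|=O_{\mathbb P}\big(\kappa_h\sqrt{K/n}\big),\qquad \|\widetilde\xi-\xi_N\|=O_{\mathbb P}\big(\sqrt{K/n}+N^{1-\beta}+\delta_n\big),\tag{8}$$
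$$\widehat\xi(x)-\xi(x)=\frac1n\sum_{i=1}^n\varepsilon_i(g)+O_{\mathbb P}\big(h^\beta+\kappa_h\{N^{1-\beta}+K/n+\delta_n\}\big).\tag{9}$$

**Proof of Lemma 2.** Let $I_i=\mathbb I\{Z_i<b\}$. Conditions (C1)–(C3) give
$$|a_i(\varphi,\psi)|\le CI_i\,([\varphi][\psi])(X_i),\qquad |\varepsilon_i(\psi)|\le CI_i\,[\psi](X_i),\qquad \mathbb E\{I_i[\psi]^2(X_i)\}\le C\|\psi\|^2.\tag{10}$$
Passing from the model to the sampling distribution therefore changes $\mathbb Ea_1(\varphi,\varphi)$ by at most $C\delta_n\|\varphi\|^2$, and $\mathbb E\varepsilon_1(\psi)$ by at most $C\delta_n\|\psi\|$. By Lemma 1, for large $n$,
$$A\succeq cI,\qquad |\mathbb E\,\varepsilon_1(\psi)|\le C\delta_n\|\psi\|.\tag{11}$$
Together with (7), this gives $\|g\|\le C\kappa_h$.

By (5) and (10), for $\varphi\in\mathcal T_N$,
$$\|A_i\varphi\|^2=\sum_ja_i(\varphi,e_j)^2\le CKI_i\,[\varphi]^2(X_i).$$
Consequently,
$$|A_i|\le CK,\qquad \mathbb EA_i^2\preceq CKI.\tag{12}$$
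We use the matrix Bernstein inequality (Tropp [16, Theorem 1.4]): if $U_i$ are independent centered symmetric $K\times K$ matrices with $|U_i|\le u$ and $|\sum_i\mathbb EU_i^2|\le\nu$, then
$$\mathbb P\Big(\Big|\sum_iU_i\Big|\ge t\Big)\le2K\exp\Big(-\frac{t^2}{2\nu+2ut/3}\Big).$$
Take $U_i=A_i-A$ and $t$ a small multiple of $n$. By (11) and (12), $\widehat A$ is positive definite with $|\widehat A^{-1}|\le C$, except on an event of probability at most $2Ke^{-cn/K}\to0$. We work outside this event.

We have $\widehat g-g=\widehat A^{-1}(A-\widehat A)g$, and (12) gives $\mathbb E\|(A-\widehat A)g\|^2\le CK\|g\|^2/n$. This proves the first part of (8).

By (1), $\widetilde\xi-\xi_N=\widehat A^{-1}\widehat r$, where
$$\widehat r(\psi)=\frac1n\sum_{i=1}^n\{\varepsilon_i(\psi)+a_i(\xi-\xi_N,\psi)\}.$$
By (5), (6) and (10), each summand is a vector of norm at most $C\sqrt K$. By (6), (10) and (11), its mean has norm at most $C(\delta_n+N^{1-\beta})$. Thus $\|\widehat r\|=O_{\mathbb P}(\sqrt{K/n}+N^{1-\beta}+\delta_n)$, which proves the second part of (8).

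Finally, since $\widehat A$ is symmetric,
$$\Lambda(\widetilde\xi-\xi_N)=\widehat r(\widehat g)=\frac1n\sum_i\varepsilon_i(g)+\frac1n\sum_ia_i(\xi-\xi_N,g)+\widehat r(\widehat g-g).$$
The middle term has expected absolute value at most $CN^{1-\beta}\kappa_h$, by (6) and (10). The last term is at most $\|\widehat r\|\,\|\widehat g-g\|$ in absolute value. Since $|\Lambda(\xi_N)-\xi(x)|\le C(\kappa_hN^{1-\beta}+h^\beta)$ by (6) and (7), we obtain (9). ∎

### A.2 Proofs of the main results

**Proof of Theorem 1.** By (3), $\mathcal R(\varphi)=\mathbb Ea_1(\varphi,\varphi)-2\mathbb Ea_1(\xi,\varphi)$. Hence $\mathcal R(\varphi)-\mathcal R(\xi)=\mathbb Ea_1(\varphi-\xi,\varphi-\xi)$. Apply (4) with $u=\varphi/\xi-1$. ∎

**Proof of Theorem 2.** By (10) and (11), the average in (9) has mean $O(\kappa_h\delta_n)$ and variance $O(\kappa_h^2/n)$. Since $\beta\ge d+1$, both $N^{1-\beta}$ and $K/n$ are $O(n^{-1/2})$. The error is therefore
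$$O_{\mathbb P}\big(h^\beta+\kappa_h(n^{-1/2}+\delta_n)\big).$$
For the chosen $h$, we have $h^\beta=O(r_n)$ and $\kappa_hn^{-1/2}=O(r_n)$ in each of the three cases. ∎

**Proof of Theorem 3.** Here $\delta_n=0$ and $\kappa_h^2=O(\log n)$. By the choice of $a$, the remainder in (9) is $O_{\mathbb P}(n^{-1/2-\epsilon})$ for some $\epsilon>0$.

We first bound $\sigma_n^2=\mathbb E\,\varepsilon_1(g)^2$ from below. Since
$$1=\Lambda(1)=\mathbb Ea_1(g,1)=\mathbb E[w'(Z)g(X)],$$
condition (C2) gives $\int g^2\ge c$. Next,
$$\varepsilon_1(g)=\{w(Z_1)-w'(Z_1)\xi(X_1)\}\,g(X_1)-w(Z_1)\nabla\xi(X_1)^{\top}\Sigma_1\nabla g(X_1).$$
There is a constant $z_0\in(0,b)$ such that the factor in braces is at least $1/(2L)$ in absolute value when $Z_1\le z_0$. Restrict the expectation to $\{Z_1\le t\}$, with $t\le z_0$. Using $w(z)\le z$, (C2) and the inequality $(y-y')^2\ge y^2/2-y'^2$, we get
$$\sigma_n^2\ge ct\int g^2-Ct^3\int|\nabla g|^2\ge ct-Ct^3\kappa_h^2 .$$
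Taking for $t$ a small multiple of $1/\kappa_h$ yields $\sigma_n^2\ge c/\kappa_h$. The remainder in (9) is thus $o_{\mathbb P}(\sigma_n/\sqrt n)$.

The variables $\varepsilon_i(g)$ are centered and, by (5) and (10), bounded by $C\sqrt K\kappa_h=o(\sqrt n\,\sigma_n)$. Lindeberg's theorem and Chebyshev's inequality give
$$\frac1{\sqrt n\,\sigma_n}\sum_i\varepsilon_i(g)\xrightarrow{d}\mathcal N(0,1),\qquad \frac1{n\sigma_n^2}\sum_i\varepsilon_i(g)^2\xrightarrow{\mathbb P}1 .$$

It remains to compare $\widehat\sigma_n$ with $\sigma_n$. The $i$th term inside the square in $\widehat\sigma_n^2$ differs from $\varepsilon_i(g)$ by
$$\varepsilon_i(\widehat g-g)+a_i(\xi-\widetilde\xi,\widehat g).$$
By (5), (6) and (8),
$$\sup[\widehat g-g]+\sup[\widetilde\xi-\xi]=O_{\mathbb P}\big(\kappa_hK/\sqrt n+N^{1+d/2-\beta}\big)=O_{\mathbb P}(n^{-\epsilon}),$$
after decreasing $\epsilon$ if necessary. By (10), the differences are bounded by $O_{\mathbb P}(n^{-\epsilon})\,I_i\{1+[g](X_i)\}$, simultaneously for all $i$. Their empirical mean square is $O_{\mathbb P}(n^{-2\epsilon}\kappa_h^2)=o_{\mathbb P}(\sigma_n^2)$. Hence $\widehat\sigma_n/\sigma_n\to1$ in probability. ∎

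**Proof of Proposition 1.** Let $\mathcal K$ be a compact set containing no local maximizer of $\xi$, and let $\delta>0$. The sets
$$\{x:\ \xi(s)>q\,\xi(x)\text{ for some }s\text{ with }|s-x|<\delta\},\qquad q>1,$$
are open, increase as $q\downarrow1$, and cover $\mathcal K$. One of them therefore contains $\mathcal K$; fix the corresponding $q$.

Suppose that $X\in\mathcal K$ and $\zeta(X)>t$, with $t$ large. Since $W\le W(X)$, there is a point $s$ within distance $\delta$ of $X$ such that $\zeta(s)\le\zeta(X)^{1/q}\le\zeta(X)/2$. The modulus of continuity of $\zeta/t$ at scale $\delta$ is then at least $1/2$. This last condition defines a closed subset of $C(\mathcal E)$, which decreases to the empty set as $\delta\downarrow0$. Applying the portmanteau theorem and then letting $\delta\downarrow0$ gives
$$\int_{\mathcal K}t\,\mathbb P(Y>t^{\xi(x)}\mid X=x)\,\mathbb P_X(dx)=t\,\mathbb P(X\in\mathcal K,\ \zeta(X)>t)\to0 .$$
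By Fatou's lemma, the integrand has lower limit 0 for almost every $x\in\mathcal K$. Under (2) it is equivalent to a positive multiple of $t^{1-\xi(x)/\gamma(x)}$, so $\gamma(x)<\xi(x)$. The points which are not local maximizers form a Borel set, and inner regularity of $\mathbb P_X$ completes the proof. ∎

**Proof of Proposition 2.** For every $z\ge0$,
$$z-\log W=\xi\,\{z\tau-\log v-\log(R/\max v)\}.$$
When $Z=z$, the expression in braces is nonnegative and vanishes exactly at the maximizers of $W$. These are therefore the minimizers of $z\tau-\log v$. If the minimizer $x$ is unique and nondegenerate, then
$$\Sigma=\tau(x)\{\nabla^2(z\tau-\log v)(x)\}^{-1}.\tag{13}$$
Also $\mathbb P(Z>z\mid v)=\max(ve^{-z\tau})/\max v$. Differentiating in $z$ shows that, wherever the minimizer $x=x(v,z)$ is unique, the distribution of $(v,Z)$ is a constant multiple of
$$\tau(x)\,v(x)\,e^{-z\tau(x)}\,m(dv)\,dz.\tag{14}$$

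*Small storms.* Let $\phi_0(s)=-\log(1-|s|^2/\varrho^2)$. Its Hessian is at least $2\varrho^{-2}I$, and its gradient is a diffeomorphism from $B_\varrho$ onto $\mathbb R^d$. For $z\le b$, the function $z\tau-\log v$ has Hessian at least $\varrho^{-2}I$ on the ball $\{v>0\}$. Its minimizer $x$ is thus unique and nondegenerate, and it is characterized by
$$s_0=x-(\nabla\phi_0)^{-1}(-z\nabla\tau(x)).$$
It follows that $x-s_0$ stays in a compact subset of $B_\varrho$. So $v(x)$ and the eigenvalues of (13) are bounded away from 0 and $\infty$. The Jacobian matrix of $x\mapsto s_0$ is $I+z(\nabla^2\phi_0)^{-1}\nabla^2\tau$, which is within $1/2$ of $I$ in operator norm.

By (14), small storms contribute a bounded density to $(X,Z)$ on $\mathcal E\times(0,b)$. This density is bounded below for $x\notin B_{0.2}$, because then $s_0\notin B_{0.15}$. Small storms never peak in $O$, at any level.

*Large storms.* The function $\phi=-\log\chi$ is convex and $C^2$ on $B_{0.4}$, tends to infinity at the boundary, and satisfies $|\nabla^2\phi|\le C\chi^{-1/d}$. Since $\tau$ is affine on $B_{0.4}$, the minimizer $x$ is unique and nondegenerate for every $z\ge0$. With $\mathbf e=(1,0,\dots,0)^\top$,
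$$\mu=Hx+\nabla\phi(x)-z\mathbf e,\qquad \Sigma=\tau(x)\{H+\nabla^2\phi(x)\}^{-1}\preceq CI .$$
Change variables from $\mu$ to $x$ in (14). Large storms contribute to $(X,Z,H)$ a density proportional to
$$\tau(x)\,\chi(x)\det\{H+\nabla^2\phi(x)\}\exp\{\mu^{\top}x-x^{\top}Hx/2-z\tau(x)+\mu_1\}\,\mathbb I\{\mu\in D\}\,p(H)^2 .$$
This is bounded, because $\chi\det(H+\nabla^2\phi)\le C$ and $0.4|\mu|+\mu_1\le C$ on $D$.

For $x\in B_{0.2}$ we have $\mu=Hx-z\mathbf e\in D$ for all $z\ge0$, and the density reduces to
$$e^{-2z}\,\tau(x)\det(H)\exp\{x^{\top}Hx/2+(Hx)_1\}\,p(H)^2,\qquad\text{with }\Sigma=\tau(x)H^{-1}\succeq cI.\tag{15}$$

We have shown that (P2) holds and that, for $Z<b$, the density of $(X,Z)$ and the matrix $\Sigma$ are bounded. We have also shown that the storms with $\Sigma\succeq cI$ contribute a density bounded below on all of $\mathcal E\times(0,b)$. This gives (C2) and (C3), and (C1) is clear. The remaining statements follow from (15) by the change of variables $H=\tau(x)\Sigma^{-1}$. ∎

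**Proof of Theorem 4.** By translation we may take $x=0$. Let $W$ be the field of Section 4. Call $\theta$ *admissible* if $\theta-\mathrm{id}$ is smooth, compactly supported in $O$, and has $C^\beta$ norm at most $c_0$. The constant $c_0$ is chosen so that the Jacobian matrix $J$ of $\theta$ satisfies $|J-I|\le1/2$. Such a map is a diffeomorphism of $\mathcal E$ which sends $O$ onto itself.

The field $W\circ\theta$ satisfies (P1) and (P2), with index $\xi\circ\theta$. Small storms are left unchanged, and large storms have a unique peak, at which the gradient vanishes. The record of $W\circ\theta$ is therefore
$$\big(\theta^{-1}(X),\ Z,\ J^{-1}\Sigma J^{-\top}\big),\qquad J=J(\theta^{-1}(X)).\tag{16}$$
By Proposition 2, all these models lie in one class $\mathcal P(\beta,L_0)$. Their site index at the origin is $1/(1-\theta_1(0))$.

*i)* Take $\theta=\mathrm{id}+\eta\,\mathbf e$, with $\eta$ real-valued. The records of $W$ and $W\circ\theta$ coincide on $\{X\notin O\}$. The map $\Sigma\mapsto J\Sigma J^{\top}$ on symmetric matrices has determinant $(\det J)^{d+1}$. For locations $s\in O$, the square root of the density of (16) is thus
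$$e^{-z}F\big(\theta(s),J(s)\Sigma J(s)^{\top}\big)\,(\det J(s))^{(d+2)/2}.$$
This differs from $e^{-z}F(s,\Sigma)$ by at most $Ce^{-z}[\eta](s)$, and both vanish for $\Sigma$ outside a fixed compact set. The squared Hellinger distance between the two distributions of a record is therefore at most $C\|\eta\|^2$.

Fix a smooth function $\psi$, compactly supported in $O$ and equal to 1 on $B_{0.05}$. Let $\epsilon>0$, $\ell=\lfloor(\log_2n)/(2\beta)\rfloor$ and $h=n^{-1/(2\beta+d-2)}$. Choose
$$\eta(s)=\begin{cases}\epsilon\,n^{-1/2}\psi(s)&\text{if }d=1,\\[2pt] \epsilon\,(n\ell)^{-1/2}\sum_{j=1}^{\ell}\psi(2^js)&\text{if }d=2,\\[2pt] \epsilon\,h^\beta\psi(s/h)&\text{if }d\ge3.\end{cases}$$
The second choice is a smooth version of the truncated logarithm of Moser [14]. In that case, the gradients of the $\ell$ summands live on disjoint annuli and have the same $L^2$ norm. The $L^2$ norms of the summands decrease geometrically, and the $C^\beta$ norm of their sum is at most $C2^{\beta\ell}\le C\sqrt n$. In all three cases we get
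$$\|\eta\|^2\le C\epsilon^2/n,\qquad \|\eta\|_{C^\beta}\le C\epsilon,\qquad \eta(0)\ge c\,\epsilon\,r_n .$$
For a small fixed $\epsilon$, the map $\theta$ is admissible, and the total variation distance between the distributions of the two samples is at most $(Cn\|\eta\|^2)^{1/2}\le1/2$. The two site indices at the origin differ by $\eta(0)/(1-\eta(0))\ge\eta(0)$. By Le Cam's two-point argument (Tsybakov [18, Chapter 2]), any estimator makes an error of at least $\eta(0)/2$ with probability at least $1/4$ under one of the two models.

*ii)* Let $\pi$ be the density of $X$ on $O$. Choose a smooth function $\psi$, compactly supported in $O$, with $\partial_2\psi(0)>0$. Consider the vector field
$$\pi^{-1}(\partial_2\psi,-\partial_1\psi,0,\dots,0).$$
Its product with $\pi$ is divergence-free, so its flow preserves the measure $\pi(s)\,ds$. Let $\theta$ be this flow at a small positive time. Then $\theta$ is admissible and $\theta_1(0)>0$.

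By Proposition 2, $X$ and $Z$ are independent given $X\in O$. Hence $(\theta^{-1}(X),Z)$ has the same distribution as $(X,Z)$. The fields $W$ and $W\circ\theta$ thus give the same distribution of peak location and height, while their site indices at the origin are $1$ and $1/(1-\theta_1(0))>1$. ∎
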